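\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Vaux}{V_{\mathrm{aux}}}
\newcommand{\Cpo}{C_{\mathrm{po}}}
\newcommand{\Cran}{C_{\mathrm{ran}}}
\newcommand{\Cvar}{C_{\mathrm{var}}}
\newcommand{\cvar}{c_{\mathrm{var}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Homogenization without Geometry for\\ Highly Heterogeneous Random Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
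\maketitle

\begin{abstract}
Multiscale methods for spatial networks can be formulated without geometry, but their coarse models depend on every edge weight. For random weights, homogenization provides a deterministic model, but its sharp estimates have relied on a lattice or on Euclidean space. We prove that the key estimate of that theory holds on every finite network, scalar or vector-valued. If the element stiffnesses are independent and their relative fluctuations have six moments, then the local energies $w_e,\tilde w_e$ of any two solutions with deterministic data satisfy
$\sum_e\E[w_e\tilde w_e]\le D\sum_e\E[w_e]\,\E[\tilde w_e]$.
The constant $D$ depends only on those moments. It is independent of the graph, the boundary conditions and the deterministic contrast. For independent log-normal multipliers of log-variance $\sigma^2$, the optimal constant is $e^{\sigma^2}$. We deduce a mean-square error bound for a deterministic upscaled model in terms of two algebraic constants. For i.i.d.\ multipliers we also obtain a necessary and sufficient condition for a coarse matrix of fixed size to be asymptotically deterministic. For i.i.d.\ log-normal weights on a periodic lattice, we obtain the classical homogenization rates with a prefactor that is an explicit polynomial expression in the contrast. No elliptic regularity theory is used.
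\end{abstract}

\noindent\textbf{\textit{Keywords---}} spatial network models, high contrast, multiscale method, stochastic homogenization

\section{Introduction}

Paper, porous rock and capillary beds are often simulated as networks of one-dimensional elements. The stiffness or conductivity of these elements can vary by many orders of magnitude, and usually only its distribution is known. A useful coarse model should therefore be small, should be the same for all samples, and should not require the network to resemble a grid.

Multiscale methods produce small models. The localized orthogonal decomposition \cite{MP} was adapted to networks in \cite{EGHKM,HMM}. Zhou, Zhong, Ye and Chung \cite{ZZYC} gave an algebraic version of the constraint energy minimizing method \cite{CEL}, in which a Poincar\'e constant $\Cpo$ replaces the coarse mesh size. Their basis depends on all the weights and must be rebuilt for each sample. They note that homogenization becomes relevant for special networks, such as periodic ones. This leads to our question: can homogenization itself be freed from geometry?

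The obstacle is well known. Let $w_e$ be the random energy stored in an edge $e$. Concentration inequalities bound the variance of an effective quantity by $\sum_e\E w_e^2$, whereas energy estimates and symmetry control only $\E w_e$. One must rule out that the energy gathers on a few edges at random locations. On $\mathbb Z^d$, Gloria and Otto \cite{GO} did so with elliptic regularity theory, and optimal rates followed \cite{GNO}; see \cite{AKM} for another approach. Degenerate lattice weights are treated in \cite{AN,GQ}, and log-normal fields on $\R^d$ in \cite{CGQ}. For stationary fields on $\R^d$, Armstrong and Kuusi \cite{AK} bounded the homogenization length quasi-polynomially in the contrast, and with Loher \cite{AKL} they obtained a polynomial bound. All these arguments use Euclidean geometry. The closest work on general graphs is by Rossignol \cite{R}. For independent, uniformly elliptic scalar resistances, he showed that the variance of an effective resistance is comparable to a sum of fourth moments of the currents. To find the order of this variance on a torus, he used an additional localization property of currents.

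In this work we show that the energy cannot gather at random locations on any network. Suppose that the weights are independent and that the ratio of two independent copies of each weight has a bounded sixth moment. Then any two solutions with deterministic data satisfy the \emph{decoupling inequality}
\begin{equation}\label{main}
\sum_e\E[w_e\tilde w_e]\le D\sum_e\E[w_e]\,\E[\tilde w_e],
\end{equation}
where $D$ depends on that moment alone (Theorem~\ref{general}). If arbitrary deterministic weights are multiplied by independent log-normal variables of log-variance $\sigma^2$, the best constant is $\Theta=e^{\sigma^2}$ (Theorem~\ref{lognormal}). In that case every effective conductance $J$ satisfies
\[
\log\Theta\sum_e(\E w_e)^2\le\Var J\le(\Theta-1)\sum_e(\E w_e)^2,
\]
with equality on the right for edges in parallel. No maximum principle, degree bound, volume growth or partition of unity is required. In particular, trusses and beam networks are covered.

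We then construct a deterministic upscaled model whose error is controlled by $\Cpo$ and a second algebraic constant $\Cran$ (Theorem~\ref{conv}). For i.i.d.\ multipliers, a coarse matrix of fixed size becomes deterministic in mean square exactly when no edge carries a fixed share of the mean coarse energy (Theorem~\ref{criterion}). For i.i.d.\ weights we bound $\Cran$ on all vertex-transitive graphs. For i.i.d.\ log-normal weights on a periodic lattice, we also identify the limiting equation and give the error with explicit powers of $\Theta$.

Several ingredients are borrowed. The sensitivity formulas are classical and appear in \cite{GO,R}. Interpolation along a filtration and one-sided resampling bounds are standard in concentration theory \cite{BLM,Ch2}. Variance lower bounds of our type go back to Wehr \cite{W}, and coarse operators were averaged over samples in \cite{FGP}. The new step is that an operator bound on the sensitivities of the energies survives conditional expectation, which closes a differential inequality. The result has two limitations. For general laws, including two-phase weights, our $D$ is exponential in a power of the random contrast, so it does not replace \cite{AKL} for such Euclidean media. On networks without symmetry, $\Cran$ is a mean value that can be sampled, but we give no a priori rate for it.

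Section~\ref{model} describes the model, and Section~\ref{construction} constructs the upscaled problem. Section~\ref{analysis} proves \eqref{main} and the convergence results. Section~\ref{application} treats networks with symmetry, and Section~\ref{conclusions} concludes.

\section{Spatial network model}\label{model}

Let $\cN$ be a finite set of nodes and $\cE$ a finite set of elements. Let $V$ be a linear space of scalar or vector-valued functions on $\cN$, with a fixed inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Homogeneous constraints, such as Dirichlet conditions, are built into $V$. Each element carries a deterministic linear map $B_e\colon V\to\R^{r_e}$ and a random symmetric positive definite matrix $L_e$. Given a deterministic positive semidefinite operator $M$, set
\[
a(u,v)=\sum_{e\in\cE}L_eB_eu\cdot B_ev+(Mu,v).
\]
The scalar model of \cite{ZZYC} has $B_eu=u(x)-u(y)$ for $e=\{x,y\}$. Trusses, beam networks and finite element discretizations with elementwise coefficients have the same form.

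\begin{assumption}\label{A1}
The kernels of $M$ and of the maps $B_e$ have trivial intersection.
\end{assumption}

The operator $A$ of the form $a$ is then invertible, and we write $G=A^{-1}$. For positive definite matrices $L$ and $L'$, let $\rho(L,L')$ be the least $\rho\ge1$ with $\rho^{-1}L\le L'\le\rho L$. Let $(L'_e)$ be an independent copy of $(L_e)$, and put
\[
\rho_e=\rho(L_e,L'_e),\qquad \hat\rho_e=\E[\rho_e\mid L_e].
\]

\begin{assumption}\label{A2}
The matrices $L_e$ are independent, and $\kappa:=\max_e(\E\rho_e^6)^{1/6}<\infty$.
\end{assumption}

Both assumptions hold throughout. We speak of \emph{scalar disorder} if $L_e=\xi_eL_e^0$, where $L_e^0$ is deterministic and the $\xi_e$ are i.i.d., positive and nonconstant. We speak of \emph{log-normal disorder} if, in addition, $\xi_e=\exp(\sigma Z_e)$ with $\sigma>0$ and $Z_e$ standard normal. Its contrast is
\[
\Theta=e^{\sigma^2}=\E[\xi_e]\,\E[\xi_e^{-1}].
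\]
Neither $\kappa$ nor $\Theta$ depends on the matrices $L_e^0$.

A \emph{datum} $F=(f,p)$ consists of a deterministic load $f\in V$ and deterministic strains $p_e\in\R^{r_e}$. Its solution $u\in V$ is defined by
\begin{equation}\label{problem}
\sum_eB_e^TL_eg_e+Mu=f,\qquad g_e=B_eu+p_e .
\end{equation}
The strains encode inhomogeneous boundary values and cell problems. We identify $f$ with $(f,0)$, in which case $u=Gf$. Define
\[
y_e=L_e^{1/2}g_e,\qquad w_e=|y_e|^2,\qquad m_e=m_e(F)=\E w_e .
\]
Quantities belonging to a second datum $\tilde F=(\tilde f,\tilde p)$ carry a tilde. The \emph{response} is
\[
J(F,\tilde F)=\sum_eL_eg_e\cdot\tilde p_e-(\tilde f,u).
\]
Thus $J(f,\tilde f)=-(\tilde f,Gf)$. If $f=0$, then $J(F,F)=\sum_ew_e+(Mu,u)$ is the minimal energy, that is, an effective conductance or stiffness.

By Fubini's theorem there are deterministic matrices $L_e^*$ such that $\rho_*=\max_e\rho(L_e,L_e^*)$ has a finite sixth moment. The energy estimate gives $\sum_ew_e+|J|\le C\rho_*$, with $C$ depending on the network and the data. We use this only to ensure integrability.

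\section{Coarse partition and construction of the upscaled model}\label{construction}

\subsection{Partitions}

Divide $\cN$ into disjoint subgraphs. On each one choose a deterministic space of functions in $V$, for example constants or rigid motions. Let $\Vaux$ be the sum of these spaces, $N$ its dimension, and $\pi$ the orthogonal projection onto it.

Let $a_h$ and $G_h$ be the form and the solution operator of the deterministic network with the harmonic means $L_e^h=(\E L_e^{-1})^{-1}$ as weights. Define $\Cpo$ as the least constant such that
\[
\|v-\pi v\|^2\le\Cpo^2\,a_h(v,v)\qquad\text{for all }v\in V .
\]
For a scalar network with constants on each subgraph, $\Cpo$ is at most the largest Poincar\'e constant of a subgraph with the weights $L_e^h$.

\subsection{The construction of the upscaled model}

The global multiscale space of \cite{CEL,ZZYC} is the $a$-orthogonal complement of $\ker\pi$, which is $G\Vaux$. The function of least energy with $\pi\psi=\phi$ is $\psi=G(\pi G\pi)^{-1}\phi$, where the inverse is taken on $\Vaux$. The multiscale stiffness matrix is therefore the random operator $(\pi G\pi)^{-1}$. We replace it by a deterministic one. With $\bar G=\E G$, the \emph{upscaled solution} $u_H\in\Vaux$ is defined by
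\begin{equation}\label{upscaled}
A_Hu_H=\pi f,\qquad A_H=(\pi\bar G\pi)^{-1}.
\end{equation}

To measure the effect of randomness, take an orthonormal basis $(v_k)$ of $V$ and set
\[
I_e=\sum_km_e(v_k)=\E\tr\big(L_eB_eG^2B_e^T\big),\qquad \Cran^2=\max_eI_e .
\]
Equivalently, $I_e$ is the mean energy of element $e$ under a white noise load. One solve therefore gives an unbiased sample of all the $I_e$ at once.

We need the classical harmonic mean bound \cite{JKO}.

\begin{lemma}\label{reuss}
We have $\bar G\le G_h$ and $\|\bar G^{1/2}(I-\pi)\|\le\Cpo$.
\end{lemma}
\begin{proof}
For a random vector $g$, take expectations in $L_eg\cdot g\ge2g\cdot\zeta-L_e^{-1}\zeta\cdot\zeta$ with $\zeta=L_e^h\E g$. This gives $\E[L_eg\cdot g]\ge L_e^h\E g\cdot\E g$. Hence, for $u=Gf$,
\[
(f,\bar Gf)=2(f,\E u)-\E a(u,u)\le2(f,\E u)-a_h(\E u,\E u)\le(f,G_hf).
\]
If $\pi f=0$ and $v=G_hf$, then $a_h(v,v)=(f,v-\pi v)\le\Cpo\|f\|\,a_h(v,v)^{1/2}$. Thus $(f,\bar Gf)\le a_h(v,v)\le\Cpo^2\|f\|^2$.
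\end{proof}

\section{Analysis}\label{analysis}

Section~\ref{decoupling} proves the decoupling inequality. Section~\ref{convergence} derives the variance bounds and the convergence of \eqref{upscaled}.

\subsection{Decoupling of the local energies}\label{decoupling}

Let $\Pi$ be the symmetric block matrix with blocks
\[
\Pi_{bc}=L_b^{1/2}B_bGB_c^TL_c^{1/2},\qquad b,c\in\cE .
\]
Since $\sum_eB_e^TL_eB_e\le A$, we have $\Pi^2\le\Pi$. Therefore $0\le\Pi\le I$, whatever the weights are.

\begin{lemma}\label{one}
Replace one matrix $L_c$ by $L'_c$, mark the resulting quantities by a prime, and put $\rho=\rho(L_c,L'_c)$ and $z_c=L_c^{-1/2}(L'_c-L_c)g'_c$. Then:
\begin{enumerate}
\item[(i)] $L_b^{1/2}g'_b=y_b-\Pi_{bc}z_c$ for every $b$;
\item[(ii)] $\rho^{-1}w_c\le w'_c\le\rho w_c$ and $|z_c|\le(\rho-1)w_c^{1/2}$;
\item[(iii)] $J'(F,\tilde F)-J(F,\tilde F)=z_c\cdot\tilde y_c$;
\item[(iv)] if $L'_c=(1+s)L_c$, then $J'(F,F)-J(F,F)$ has the sign of $s$ and modulus at least $(1-\rho^{-1})w_c$.
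\end{enumerate}
\end{lemma}
\begin{proof}
Subtracting the two versions of \eqref{problem} gives $A(u-u')=B_c^TL_c^{1/2}z_c$, which proves (i).

For (ii), put $x=L_c^{1/2}g'_c$ and $\Lambda=L_c^{-1/2}L'_cL_c^{-1/2}$. The spectrum of $\Lambda$ lies in $[\rho^{-1},\rho]$, and
\[
z_c=(\Lambda-I)x,\qquad w'_c=x\cdot\Lambda x,\qquad y_c-x=\Pi_{cc}z_c .
\]
Since $0\le\Pi_{cc}\le I$, we have $|y_c-x|^2\le(y_c-x)\cdot z_c$. Rearranging,
\[
w_c+w'_c\le y_c\cdot(I+\Lambda)x\le(\rho^{1/2}+\rho^{-1/2})(w_cw'_c)^{1/2}.
\]
This quadratic inequality gives the first claim. The second follows from $|z_c|\le(\rho^{1/2}-\rho^{-1/2})(w'_c)^{1/2}$.

For (iii), test the equation for $\tilde u$ with $u'-u$, and test the difference of the equations for $u'$ and $u$ with $\tilde u$. The mass terms cancel, and we obtain
\[
J'-J=\sum_b(L'_bg'_b-L_bg_b)\cdot\tilde g_b-\sum_bL_b(g'_b-g_b)\cdot\tilde g_b=(L'_c-L_c)g'_c\cdot\tilde g_c ,
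\]
where $L'_b=L_b$ for $b\ne c$.

In (iv) we have $z_c=sx$, so $z_c=s(I+s\Pi_{cc})^{-1}y_c$. The claim follows from (iii) and $0\le\Pi_{cc}\le I$.
\end{proof}

The next lemma lets us keep an operator bound after averaging.

\begin{lemma}\label{average}
Let $K$ be a random block matrix with $\|K\|\le1$. Let $y_b,z_c$ be random vectors with $\E|y_b|^2\le\alpha_b^2$ and $\E|z_c|^2\le\beta_c^2$. No independence is assumed. Then
\[
\E[y_b\cdot K_{bc}z_c]=\alpha_bH_{bc}\beta_c
\]
for a scalar matrix $H$ with $\|H\|\le1$. Moreover, any two matrices $H,\tilde H$ of norm at most one satisfy
\begin{equation}\label{schur}
\sum_{b,c}|s_bH_{bc}\tilde H_{bc}t_c|\le|s|\,|t|\qquad\text{for all }s,t\in\R^{\cE}.
\end{equation}
\end{lemma}
\begin{proof}
Put $H_{bc}=0$ if $\alpha_b\beta_c=0$, and omit such indices. By the Cauchy--Schwarz inequality,
\[
\sum_{b,c}s_bH_{bc}t_c=\E\Big[\big(s_by_b/\alpha_b\big)_b\cdot K\big(t_cz_c/\beta_c\big)_c\Big]\le|s|\,|t| .
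\]
Every row and column of $H$ and $\tilde H$ has length at most one. So the left side of \eqref{schur} is at most $(\sum_{b,c}s_b^2H_{bc}^2)^{1/2}(\sum_{b,c}\tilde H_{bc}^2t_c^2)^{1/2}\le|s|\,|t|$.
\end{proof}

We apply the lemma to conditional expectations, which are integrals over the variables not yet revealed.

\begin{theorem}\label{lognormal}
Assume log-normal disorder. For all data $F,\tilde F$ and all real $q\ge2$,
\[
\sum_e\E[w_e\tilde w_e]\le\Theta\sum_em_e\tilde m_e,\qquad
\sum_e\E w_e^q\le\Theta^{q(q-1)/2}\sum_em_e^q .
\]
Both constants are optimal.
\end{theorem}
\begin{proof}
Put $K=I-2\Pi$, so that $\|K\|\le1$. Differentiating in Lemma~\ref{one}(i) and (iii) gives
\begin{equation}\label{derivatives}
\frac{\partial w_b}{\partial Z_c}=\sigma\,y_b\cdot K_{bc}y_c,\qquad
\frac{\partial J(F,\tilde F)}{\partial Z_c}=\sigma\,y_c\cdot\tilde y_c .
\end{equation}
Write $Z=W_1$ for a standard Brownian motion $W$ in $\R^{\cE}$, and let $\E_t$ denote expectation given the path up to time $t$. For a smooth function $h$ such that $h$ and $\nabla h$ grow at most exponentially, the Clark--Ocone formula reads $d\,\E_th(Z)=\sum_c\E_t[\partial_ch(Z)]\,dW^c_t$.

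Set $m_b(t)=\E_tw_b$. By \eqref{derivatives} and Lemma~\ref{average},
\begin{equation}\label{sde}
dm_b(t)=\sigma\sum_cm_b(t)^{1/2}H_{bc}(t)\,m_c(t)^{1/2}\,dW_t^c,\qquad\|H(t)\|\le1 .
\end{equation}
The same holds for $\tilde m_b(t)$ with a matrix $\tilde H(t)$. All moments are finite, so the stochastic integrals below have mean zero.

Let $r_b=m_b(t)\tilde m_b(t)$ and $R(t)=\E\sum_br_b$. It\^o's formula and \eqref{schur} give
\[
R'(t)=\sigma^2\,\E\sum_{b,c}r_b^{1/2}H_{bc}\tilde H_{bc}r_c^{1/2}\le\sigma^2R(t).
\]
Hence
\begin{equation}\label{Rt}
R(t)\le\Theta^t\sum_em_e\tilde m_e,\qquad0\le t\le1 ,
\end{equation}
and $t=1$ is the first inequality. Similarly,
\[
\frac d{dt}\E\sum_bm_b(t)^q=\frac{\sigma^2q(q-1)}2\,\E\sum_{b,c}m_b(t)^{q-1}H_{bc}^2\,m_c(t)
\le\frac{\sigma^2q(q-1)}2\,\E\sum_bm_b(t)^q .
\]
Here we used Young's inequality and the fact that the rows and columns of $(H_{bc}^2)$ sum to at most one. This proves the second inequality.

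For optimality, take a scalar network on a tree grounded at its root, with $M=0$ and $p=0$. The current $i_e=L_eg_e$ is then determined by $f$. So $w_e=i_e^2/L_e$ is a constant multiple of $\xi_e^{-1}$, and both inequalities are equalities.
\end{proof}

For general laws we reveal the elements one at a time.

\begin{theorem}\label{general}
Under Assumptions~\ref{A1} and~\ref{A2}, all data $F,\tilde F$ satisfy
\[
\sum_e\E[w_e\tilde w_e]\le e^{5\pi\kappa^3}\sum_em_e\tilde m_e .
\]
\end{theorem}
\begin{proof}
For $S\subset\cE$, write $L_S=(L_e)_{e\in S}$ and set
\[
m_b^S=\E[w_b\mid L_S],\qquad r_b^S=m_b^S\tilde m_b^S,\qquad\Phi(S)=\sum_b\E r_b^S .
\]
Let $S_t$ contain each element independently with probability $t$, independently of the weights. Put $R(t)=\E\Phi(S_t)$. We must compare $R(1)$ with $R(0)$. Differentiating the polynomial $R$ gives the Margulis--Russo formula
\begin{equation}\label{russo}
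R'(t)=\frac1t\,\E\sum_{c\in S_t}\big(\Phi(S_t)-\Phi(S_t\setminus c)\big).
\end{equation}

\paragraph{Step 1: reduction to positive parts.}
Fix $S$ and $c\in S$. Let $\Delta_{bc}$ be $m_b^S$ minus its value when $L_c$ is replaced by $L'_c$. Given $L_{S\setminus c}$, these two values are independent and identically distributed, with mean $m_b^{S\setminus c}$. Therefore
\begin{equation}\label{positive}
\Phi(S)-\Phi(S\setminus c)=\frac12\sum_b\E[\Delta_{bc}\tilde\Delta_{bc}]\le\sum_b\E\big[(\Delta_{bc})_+(\tilde\Delta_{bc})_+\big].
\end{equation}
The inequality holds because $\Delta\tilde\Delta\le\Delta_+\tilde\Delta_++\Delta_-\tilde\Delta_-$, and exchanging $L_c$ with $L'_c$ changes both signs.

\paragraph{Step 2: the operator bound.}
For each $c\in S$, let $z_c$ be the vector of Lemma~\ref{one} for the replacement of $L_c$ alone. Set $z_c=0$ for $c\notin S$. If $b\ne c$, this replacement lowers $w_b$ by
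\[
|y_b|^2-|y_b-\Pi_{bc}z_c|^2\le2\,y_b\cdot\Pi_{bc}z_c .
\]
The matrix $\Pi$ belongs to the original weights, so it is the same for every $c$.

Condition on $L_S$ and on all the $L'_e$. Then $\rho_c$ is fixed for $c\in S$, and $|z_c|^2\le(\rho_c-1)^2w_c$. Lemma~\ref{average} gives a matrix $H$ with $\|H\|\le1$ such that
\[
\Delta_{bc}\le2\,(m_b^S)^{1/2}H_{bc}\,(\rho_c-1)(m_c^S)^{1/2},\qquad c\in S,\ b\ne c .
\]
By Lemma~\ref{one}(ii), also $\Delta_{cc}\le(\rho_c-1)m_c^S$. The same bounds hold for $\tilde\Delta$. Apply \eqref{schur} to the terms with $b\ne c$ and the Cauchy--Schwarz inequality to those with $b=c$. This yields
\begin{equation}\label{five}
\sum_{c\in S}\sum_b(\Delta_{bc})_+(\tilde\Delta_{bc})_+\le5\Big(\sum_br_b^S\Big)^{1/2}\Big(\sum_{c\in S}(\rho_c-1)^4r_c^S\Big)^{1/2}.
\end{equation}

\paragraph{Step 3: removal of the factor $\rho_c$.}
Take expectations given $L_S$ in $\rho_c^{-1}w_c\le w'_c\le\rho_cw_c$. With Jensen's inequality for $\rho_c^{-1}$, we obtain
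\begin{equation}\label{own}
\hat\rho_c^{-1}m_c^{S\setminus c}\le m_c^S\le\hat\rho_c\,m_c^{S\setminus c},\qquad c\in S .
\end{equation}
The pair $(L_c,L'_c)$ is independent of $L_{S\setminus c}$. Hence H\"older's inequality gives
\[
\E[(\rho_c-1)^4r_c^S]\le\E[\rho_c^4\hat\rho_c^2]\;\E r_c^{S\setminus c}\le\kappa^6\,\E r_c^{S\setminus c}.
\]

\paragraph{Step 4: integration in $t$.}
The event $c\in S_t$ is independent of $S_t\setminus c$. Thus
\[
\E\sum_{c\in S_t}r_c^{S_t\setminus c}=\frac t{1-t}\,\E\sum_{c\notin S_t}r_c^{S_t}\le\frac t{1-t}R(t).
\]
Combine \eqref{russo}, \eqref{positive}, \eqref{five} and Step 3, and apply the Cauchy--Schwarz inequality to the expectation. The result is
\[
R'(t)\le\frac{5\kappa^3}{\sqrt{t(1-t)}}\,R(t).
\]
Since $\int_0^1(t(1-t))^{-1/2}dt=\pi$, the proof is complete.
\end{proof}

\subsection{Convergence analyses}\label{convergence}

Define $\Cvar=\Theta-1$ for log-normal disorder and $\Cvar=e^{17\kappa^3}$ otherwise. For scalar disorder we also define a positive constant depending only on the law of $\xi_e$. It is $\cvar=\log\Theta$ in the log-normal case and $\cvar=\frac12\E[(1-\rho_e^{-1})^2\hat\rho_e^{-2}]$ otherwise.

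\begin{theorem}\label{variance}
All data $F,\tilde F$ satisfy
\[
\Var J(F,\tilde F)\le\Cvar\sum_em_e\tilde m_e .
\]
For scalar disorder, also $\Var J(F,F)\ge\cvar\sum_em_e^2$. The log-normal constant $\Theta-1$ is optimal.
\end{theorem}
\begin{proof}
In the log-normal case, \eqref{derivatives} and the It\^o isometry give
\[
\Var J(F,\tilde F)=\sigma^2\int_0^1\sum_c\E\big(\E_t[y_c\cdot\tilde y_c]\big)^2dt .
\]
The integrand is at most $R(t)$, so \eqref{Rt} gives the upper bound. If $\tilde F=F$, the integrand is at least $\sum_cm_c^2$ by Jensen's inequality. On a grounded tree, $J(f,f)=-\sum_ei_e^2/L_e$ attains the upper bound. So does $\sum_eL_e$, the conductance of edges in parallel.

For general laws, use the Efron--Stein inequality \cite{BLM}. It states that $\Var J\le\frac12\sum_c\E(J-J^{(c)})^2$, where $J^{(c)}$ is computed with $L'_c$ in place of $L_c$. By Lemma~\ref{one} and \eqref{own} with $S=\cE$,
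\[
\E(J-J^{(c)})^2\le\E[\rho_c^2w_c\tilde w_c]\le\kappa^4\,\E r_c^{\cE\setminus c}.
\]
The other half of \eqref{own} gives
\[
\E[w_c\tilde w_c]\ge\E[\hat\rho_c^{-2}]\;\E r_c^{\cE\setminus c}\ge\kappa^{-2}\,\E r_c^{\cE\setminus c}.
\]
Now apply Theorem~\ref{general}, and note that $\frac12\kappa^6e^{5\pi\kappa^3}\le e^{17\kappa^3}$.

For the lower bound, write $J=J(F,F)$ and $h_c(\xi_c)=\E[J\mid\xi_c]$. The variables $h_c(\xi_c)-\E J$ are the projections of $J$ onto mutually orthogonal subspaces. Therefore
\[
\Var J\ge\sum_c\Var h_c(\xi_c)=\frac12\sum_c\E\big(h_c(\xi'_c)-h_c(\xi_c)\big)^2 .
\]
By Lemma~\ref{one}(iv) and \eqref{own} with $S=\{c\}$, the last difference has modulus at least $(1-\rho_c^{-1})m_c/\hat\rho_c$.
\end{proof}

The mean energies also control the distance to a normal law.

\begin{corollary}
Assume log-normal disorder, and let $J=J(F,F)$ with $|m|^2=\sum_em_e^2>0$. The total variation distance between $J$ and the normal law with the same mean and variance is at most $5\sigma\Theta^3(\max_em_e/|m|)^{1/2}$.
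\end{corollary}
\begin{proof}
For a $C^2$ function $J$ of a standard normal vector, with finite fourth moment, Chatterjee \cite[Theorem~2.2]{Ch1} bounds this distance by
\[
2\sqrt5\,\big(\E|\nabla J|^4\big)^{1/4}\big(\E\|\nabla^2J\|^4\big)^{1/4}/\Var J ,
\]
where $\|\cdot\|$ is the operator norm. By \eqref{derivatives}, $|\nabla J|^2=\sigma^2\sum_ew_e^2$ and $\|\nabla^2J\|\le\sigma^2\max_ew_e$. Theorem~\ref{lognormal} gives $\E\max_ew_e^4\le\Theta^6|m|^2\max_em_e^2$.

Let $Y_t=\sum_bm_b(t)^2$. By \eqref{sde}, its drift is at most $\sigma^2Y_t$. Its quadratic variation has density at most $4\sigma^2\max_cm_c(t)\sum_bm_b(t)^3\le4\sigma^2Y_t^2$. Hence $\E Y_1^2\le\Theta^6|m|^4$. Insert these bounds together with $\Var J\ge\sigma^2|m|^2$.
\end{proof}

We can now estimate the error of the upscaled model.

\begin{theorem}\label{conv}
Let $f\in V$ be deterministic, $u=Gf$, and $u_H$ the solution of \eqref{upscaled}. Then
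\begin{align}
\E\|u-\E u\|^2&\le\Cvar\,\Cran^2\,(f,\bar Gf),\label{fluct}\\
\E\|u-u_H\|^2&\le\big(2\Cpo^2+\Cvar\,\Cran^2\big)\,\|\bar G\|\,\|f\|^2 .\notag
\end{align}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{variance} to $f$ and each basis vector $v_k$, and sum over $k$:
\[
\E\|u-\E u\|^2=\sum_k\Var J(f,v_k)\le\Cvar\sum_em_e(f)\,I_e .
\]
Since $\sum_em_e(f)\le\E a(u,u)=(f,\bar Gf)$, this proves \eqref{fluct}. Next,
\[
\E u-u_H=(I-\pi)\bar Gf+\pi\bar G(I-\pi)f .
\]
The two terms are orthogonal. By Lemma~\ref{reuss}, each has norm at most $\Cpo\|\bar G\|^{1/2}\|f\|$. Adding the squared bias and the variance finishes the proof.
\end{proof}

\begin{remark}
One may read $\|\bar G\|^{1/2}$ as the macroscopic length, $\Cpo$ as the coarse mesh size, and $\Cran$ as the length scale of the disorder. No ratio $\Cran/\Cpo$ occurs, so there is no resonance term.
\end{remark}

Finally, we determine when the multiscale stiffness matrix of one sample agrees with $A_H$. Choose a basis $\phi_1,\dots,\phi_N$ of $\Vaux$ with $(\phi_i,\bar G\phi_j)=\delta_{ij}$, and put
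\[
T_{ij}=(\phi_i,G\phi_j),\qquad\eta_e=\sum_{i=1}^Nm_e(\phi_i).
\]
In the coordinates $(\psi,\phi_i)$, the multiscale stiffness matrix is $T^{-1}$ and $A_H$ is the identity. The numbers $\eta_e$ are the mean coarse energies of the elements, and $\sum_e\eta_e\le N$.

\begin{theorem}\label{criterion}
For scalar disorder,
\[
\frac{\cvar}N\sum_e\eta_e^2\le\E\|T-I\|_{\mathrm F}^2\le\Cvar\sum_e\eta_e^2 ,
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. In particular, consider any sequence of networks with $N$ and the law of $\xi_e$ fixed. Then $T\to I$ in mean square if and only if $\max_e\eta_e\to0$.
\end{theorem}
\begin{proof}
Since $\E T=I$, the middle term equals $\sum_{i,j}\Var J(\phi_i,\phi_j)$. Theorem~\ref{variance} gives the upper bound. Its lower bound, applied to the terms with $i=j$, gives $\cvar\sum_e\sum_im_e(\phi_i)^2\ge\cvar N^{-1}\sum_e\eta_e^2$. The last claim follows from $(\max_e\eta_e)^2\le\sum_e\eta_e^2\le N\max_e\eta_e$.
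\end{proof}

\section{An application to networks with symmetry}\label{application}

All the bounds above involve mean energies only, and these inherit every symmetry of the law. In this section the network is a connected simple graph with i.i.d.\ scalar weights, and the inner product is Euclidean. Unless stated otherwise, $V=\R^{\cN}$ and $M=\mu I$ with $0<\mu\le1$. Thus $\|\bar G\|\le1/\mu$.

\subsection{Vertex-transitive graphs}

Suppose that the automorphisms of the graph act transitively on its nodes. Let $\delta_x^0=\delta_x-1/\#\cN$. The number $\gamma=(\delta_x^0,G_h\delta_x^0)$ does not depend on $x$. Constant loads create no edge energy, so Lemma~\ref{reuss} gives $\sum_eI_e\le\gamma\,\#\cN$. The numbers $I_e$ are constant on each orbit of edges. An orbit covers all nodes and hence has at least $\#\cN/2$ edges. Therefore
\begin{equation}\label{trace}
\Cran^2\le2\gamma .
\end{equation}

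\begin{theorem}
Let the graph be vertex-transitive, and normalize the weights by $\E L_e^{-1}=1$. Then $\Cran^2\le8\mu^{-1/2}$. Consequently $u=\mu Gf$ satisfies
\[
\E\|u-\E u\|^2\le8\,\Cvar\,\mu^{1/2}\|f\|^2 ,
\]
regardless of the size, degree and volume growth of the graph.
\end{theorem}
\begin{proof}
The function $v=G_h\delta_x^0$ has mean zero, and $\gamma=v(x)=\sum_e|B_ev|^2+\mu\|v\|^2$. Put $j=\lceil\mu^{-1/2}\rceil$.

If $j\le\#\cN$, take a connected set of $j$ nodes containing $x$. One of these nodes satisfies $v(x')^2\le\|v\|^2/j$. Summing along a path from $x$ to $x'$ in this set gives
\[
\gamma^2\le2\|v\|^2/j+2j\sum_e|B_ev|^2\le4\mu^{-1/2}\gamma .
\]
If $j>\#\cN$, sum along a path from $x$ to a node where $v\le0$. This gives $\gamma^2\le\gamma\,\#\cN\le\mu^{-1/2}\gamma$. In both cases $\gamma\le4\mu^{-1/2}$, and the claims follow from \eqref{trace} and \eqref{fluct}.
\end{proof}

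\subsection{The lattice with log-normal weights}

Let $\cN=(\mathbb Z/n\mathbb Z)^d$ with $n\ge3$ and nearest neighbor edges, and let $L_e=\exp(\sigma Z_e)$. Let $\tau_j$ be the unit shift in direction $j$ and $\nabla_j=\tau_j-I$. Write $L_j(x)$ for the weight of the edge leaving $x$ in direction $j$. The effective conductivity of the cell and its mean are
\[
a_n=n^{-d}\min_\phi\sum_{x,j}L_j(x)\big(\delta_{1j}+\nabla_j\phi(x)\big)^2,\qquad\bar a=\E a_n .
\]
Put $\beta_1(\varepsilon)=1/\varepsilon$, $\beta_2(\varepsilon)=\log(2/\varepsilon)$, and $\beta_d(\varepsilon)=1$ for $d\ge3$.

\begin{theorem}\label{lattice}
For all $d\ge1$, $n\ge3$ and $\sigma>0$,
\begin{equation}\label{rve}
\frac{\log\Theta}{d\,n^d}\le\frac{\Var a_n}{\bar a^2}\le\frac{\Theta-1}{n^d}.
\end{equation}
Moreover, let $0<\varepsilon\le1$, and for deterministic $f$ let $u$ and $\bar u$ solve
\[
\varepsilon^2u+\sum_j\nabla_j^*L_j\nabla_ju=\varepsilon^2f,\qquad
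\varepsilon^2\bar u+\bar a\sum_j\nabla_j^*\nabla_j\bar u=\varepsilon^2f .
\]
Then, with $C_d$ depending only on $d$,
\[
\E\|u-\bar u\|^2\le C_d\,(\Theta-1)\,\Theta^{5/2}\,\varepsilon^2\beta_d(\varepsilon)\,\|f\|^2 .
\]
\end{theorem}
\begin{proof}
For \eqref{rve}, let $V$ be the functions of mean zero and $M=0$. Take $f=0$, with $p_e=1$ on the edges in direction $1$ and $p_e=0$ on the others. Then $J(F,F)=n^da_n$. By translation invariance, $m_e$ depends only on the direction of $e$, and its $d$ values sum to $\bar a$. Hence $n^d\bar a^2/d\le\sum_em_e^2\le n^d\bar a^2$, and Theorem~\ref{variance} gives \eqref{rve}.

For the second claim, return to $V=\R^{\cN}$ and put $\mu=\varepsilon^2$, $U=\E u$ and $Q=\mu\|f\|^2$. The mean edge energies of $u$ sum to at most $Q$.

\paragraph{Step 1: correctors and fluctuations.}
Define the correctors $\phi_i$ and their fluxes by
\[
\mu\phi_i+\sum_j\nabla_j^*q_{ij}=0,\qquad q_{ij}=L_j(\delta_{ij}+\nabla_j\phi_i).
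\]
These fields are stationary and $\sum_x\phi_i(x)=0$, so $\E\phi_i=0$. Reflections and permutations of the coordinates give $\E q_{ij}=\bar a_\mu\delta_{ij}$, where
\[
\bar a_\mu=\sum_j\E\big[L_j(\delta_{ij}+\nabla_j\phi_i)^2\big]+\mu\,\E\phi_i^2
\]
is the mean minimal energy per node. Since $\E(1+\nabla_i\phi_i)=1$ and $\E L_e^{-1}=\Theta^{1/2}$, the Cauchy--Schwarz inequality gives $\bar a_\mu\ge\Theta^{-1/2}$.

Let $\lambda_k=4\sum_j\sin^2(\pi k_j/n)$. The harmonic mean of the weights is $\Theta^{-1/2}$, so
\[
\gamma\le\Theta^{1/2}\gamma_\mu,\qquad
\gamma_\mu:=n^{-d}\sum_{k\ne0}(\mu+\lambda_k)^{-1}\le C_d\,\beta_d(\mu^{1/2}).
\]
The last bound follows by comparison with an integral. Set $b_\mu=2(\Theta-1)\Theta^{1/2}\gamma_\mu$. Then
\begin{equation}\label{two}
\E\|u-U\|^2\le b_\mu Q,\qquad\E\phi_i^2\le b_\mu\bar a_\mu .
\end{equation}
The first estimate follows from \eqref{fluct} and \eqref{trace}. For the second, apply Theorem~\ref{variance} to $\phi_i(x)=(\delta_x^0,\phi_i)$. The mean edge energies of the corrector are each at most $\bar a_\mu$, and those of the load $\delta_x^0$ sum to at most $\gamma$.

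\paragraph{Step 2: fluxes.}
For any datum, a Gaussian change of variables and Lemma~\ref{one}(ii) give
\[
\E[L_ew_e]=\Theta^{1/2}\,\E\big[w_e(Z+\sigma\mathbf 1_e)\big]\le\Theta^{3/2}\,\E w_e .
\]
With $s_j=L_j\nabla_ju$, it follows that
\begin{equation}\label{flux}
\sum_j\E\|s_j\|^2\le\Theta^{3/2}Q,\qquad\sum_j\E q_{ij}^2\le\Theta^{3/2}\bar a_\mu .
\end{equation}

\paragraph{Step 3: the equation for the mean.}
We use a discrete form of the oscillating test function method of Murat and Tartar; see \cite{JKO}. We have $s_i=\sum_jq_{ij}\nabla_ju-\sum_js_j\nabla_j\phi_i$. Apply the product rule $q\nabla_jv=v\nabla_j^*q-\nabla_j^*(q\,\tau_jv)$ to both sums, and use the equations for $\phi_i$ and $u$. The terms $\mu u\phi_i$ cancel, leaving
\[
s_i=-\mu f\phi_i+\sum_j\nabla_j^*\big(s_j\,\tau_j\phi_i-q_{ij}\,\tau_ju\big).
\]
Since $\E\phi_i=0$ and $-\nabla_i^*\tau_i=\nabla_i$, taking expectations gives
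\[
\E s_i=\bar a_\mu\nabla_iU+\sum_j\nabla_j^*P_{ij},\qquad
P_{ij}=\E[s_j\,\tau_j\phi_i]-\Cov(q_{ij},\tau_ju).
\]
By \eqref{two}, \eqref{flux} and the Cauchy--Schwarz inequality,
\[
\sum_{i,j}\|P_{ij}\|^2\le4d\,\Theta^{3/2}\,\bar a_\mu b_\mu Q .
\]
Let $\bar u_\mu$ solve the equation for $\bar u$ with $\bar a_\mu$ in place of $\bar a$. Averaging the equation for $u$ yields
\[
\Big(\mu+\bar a_\mu\sum_j\nabla_j^*\nabla_j\Big)(U-\bar u_\mu)=-\sum_{i,j}\nabla_i^*\nabla_j^*P_{ij}.
\]
By the discrete Fourier transform,
\[
\|U-\bar u_\mu\|^2\le\bar a_\mu^{-2}\sum_{i,j}\|P_{ij}\|^2\le4d\,\Theta^2b_\mu Q .
\]

\paragraph{Step 4: removal of the mass from the coefficient.}
For each sample, the derivative of the minimal energy with respect to $\mu$ is $\|\phi_i\|^2$. So $\bar a_\mu$ is nondecreasing, tends to $\bar a$ as $\mu\downarrow0$, and by \eqref{two} satisfies
\[
\theta:=1-\bar a/\bar a_\mu\le\int_0^\mu b_s\,ds\le C_d(\Theta-1)\Theta^{1/2}\mu\,\beta_d(\mu^{1/2}).
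\]
The Fourier multiplier taking $f$ to $\bar u-\bar u_\mu$ is
\[
\frac{\mu(\bar a_\mu-\bar a)\lambda_k}{(\mu+\bar a\lambda_k)(\mu+\bar a_\mu\lambda_k)},
\]
which lies in $[0,\theta]$. As $\theta\le1$, we get $\|\bar u-\bar u_\mu\|^2\le\theta\|f\|^2$. Together with \eqref{two} and Step 3, this proves the theorem.
\end{proof}

\begin{remark}
The dependence on $n$ and $\varepsilon$ is that of the uniformly elliptic theory \cite{GO,GNO}. Here the dependence on the contrast is explicit as well. For $d\ge3$, homogenization sets in once $1/\varepsilon$ exceeds a multiple of $\Theta^{7/4}$; we do not claim that this exponent is optimal. Theorem~\ref{lognormal} also gives $\E w_e^q\le\Theta^{q(q-1)/2}\bar a^q$ for the energy density of the cell problem, uniformly in $n$ and $d$. A bound of the form $e^{cq^2}$, with $c$ unspecified, was proved for log-normal fields on $\R^d$ in \cite{CGQ}.
\end{remark}

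\section{Conclusions}\label{conclusions}

On a finite network with independent weights whose relative fluctuations have six moments, the mean local energies control the variance of every response. The constant does not depend on the graph or on the deterministic heterogeneity, and we have found its optimal value for log-normal disorder. This gives a deterministic upscaled model with an algebraic error bound. For scalar disorder it also gives an exact criterion for a coarse matrix of fixed size to become independent of the sample. We have not determined whether the decoupling constant for two-phase weights is polynomial in the contrast on all networks, nor when $A_H$ admits an accurate sparse approximation.

\end{document}
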